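# The Cost of an Arbitrary Background for Inference in Logistic Regression Augmented Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logistic regression determines which nodes of a network belong to communities, its coefficients are often of as much interest as the communities. We study how well they can be estimated when the links among the remaining background nodes are arbitrary, degrees of community nodes are logarithmic, and an almost correct initial labeling is available. If the background is conditionally independent of the other links, a polynomial-time estimator is as efficient as logistic regression on the true labels. If the background may depend on the other links, there is a phase transition. For communities that are more strongly linked to each other than to the background, the local minimax rate is $n^{-\min(\kappa,1/2)+o(1)}$, where $\kappa$ is the weighted degeneracy of a matrix of Kullback–Leibler divergences. The same estimator is fully efficient when $\kappa>1/2$, and no estimator is root-$n$ consistent when $\kappa<1/2$. The exponent differs from the Chernoff exponent that governs label recovery.

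## 1 Introduction

Community detection is often a step toward a regression question. In the model of Zhao, Pan and Du (2018), a logistic regression on node covariates decides which nodes are relevant. The relevant nodes follow a stochastic blockmodel, and the links among the background nodes are left unspecified. Their application reports P-values for the logistic coefficients $\beta$, while their consistency theorem concerns labels under a homogeneous background. We ask how accurately $\beta$ can be estimated when the background really is arbitrary.

The answer depends on whether the background may depend on the rest of the network. If it may not, it costs nothing. If it may, the cost is set by the background nodes whose links happen to resemble those of a typical community member. The background can wire such imitations of one community to other background nodes, and so help them imitate a second community. The only evidence that cannot be forged in this way comes from a set of communities that support one another. This leads to a max–min exponent $\kappa$, for which we prove matching upper and lower bounds.

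Our estimator keeps the distinction between rows and column blocks used by Amini et al. (2013) and Zhao, Pan and Du (2018). It selects columns conservatively and then regresses a nearly unbiased response on the covariates. The lower bound constructs one network that is a valid sample for two different values of $\beta$.

The closest work on inference is Bickel et al. (2013) and, for logistic membership coefficients, Weng and Feng (2016). They obtain known-label efficiency in fully specified blockmodels with degrees growing faster than $\log n$, where all labels can be recovered. Label recovery is governed by Chernoff information (Abbe and Sandon, 2015; Liu, Wang and Yue, 2026). Its robust versions are studied by Cai and Li (2015), Liu and Moitra (2022) and Hopkins et al. (2026). Our stronger background is an adversary of the kind introduced by Feige and Kilian (2001), and Moitra, Perry and Wein (2016) showed that a related adversary can move a recovery threshold. Acharya et al. (2021) and Chen et al. (2025) estimate the density of a random graph when all links at some nodes are corrupted. In our problem no link at a relevant node is corrupted, the background may be the majority, and the rate is set by the signal rather than by a corruption budget.

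## 2 Methods

We observe a symmetric $n\times n$ adjacency matrix $A$ and a covariate matrix $X$. The rows $x_i$ of $X$ are independent, identically distributed and bounded, and $E(x_i^Tx_i)$ is positive definite. Labels $c_i$ lie in $\{0,1,\dots,K\}$, with $0$ for the background and $K$ fixed. Write $y_i=1(c_i\ne0)$, $\sigma(u)=e^u/(1+e^u)$ and $d=\log n$. The network is generated in four steps.

1. Independently, $\mathrm{pr}(y_i=1\mid X)=\sigma(x_i\beta)$.
2. Each node with $y_i=1$ independently receives label $k$ with probability $\pi_k>0$.
3. Each pair with $(c_i,c_j)\neq(0,0)$ is linked independently with probability $P_{c_ic_j}=a_{c_ic_j}d/n$. We call these pairs *specified* and write $H$ for the adjacency matrix of their edges.
4. The edges between background nodes are chosen arbitrarily, possibly after seeing $(X,c,H)$.

A background is *oblivious* if it is independent of $H$ given $(X,c)$. The parameter is $\theta=(\beta,\pi,a)$, with $a$ symmetric. We assume that communities are cohesive:
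$$a_{ll}>a_{kl}>0\qquad(l\ge1,\ k\ge0,\ k\ne l).\tag{2.1}$$

Some outside information is needed to say which groups are relevant. For example, if $K=1$ and background pairs are linked independently with probability $P_{11}$, then $\beta$ and $-\beta$ give the same law of $(X,A)$. We therefore assume *initial labels* $e$ that differ from $c$ at $o(n)$ nodes with high probability, that is, with probability tending to one. They may depend on everything else in any way. Proposition 4.1 shows that supplying $e$ amounts to choosing from a bounded list.

Let $\rho_l=\mathrm{pr}(c_i=l)$ and $\lambda_{kl}=a_{kl}\rho_l$. Put $D(u,v)=u\log(u/v)-u+v$ for $u\ge v$, and $D(u,v)=0$ otherwise. For nonempty $J\subseteq\{1,\dots,K\}$ define
$$w_{kl}=D(\lambda_{kl},\lambda_{0l}),\qquad \kappa(J)=\min_{k\in J}\sum_{l\in J}w_{kl},\qquad \kappa=\max_J\kappa(J).$$
Thus $\kappa$ is the degeneracy of the weighted directed graph $(w_{kl})$. Call $J$ *separating* if for every $k\ge1$ there is $l\in J$ with $a_{kl}\ne a_{0l}$. By (2.1), every $\kappa(J)$ is positive and $\{1,\dots,K\}$ is separating.

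## 3 Estimating Procedures

The procedure is tuned at a reference value $\theta^\circ$, and the true parameter is unknown within a fixed neighborhood of it. From now on $\kappa$, $\kappa(J)$ and separation refer to $\theta^\circ$. Fix a separating $J$ and $0<r<r'<\min\{\kappa(J),1\}$. Choose $\varepsilon>0$ so small that
$$(1+\varepsilon)\lambda^\circ_{kl}<(1-4\varepsilon)\lambda^\circ_{ll}\qquad(l\in J,\ k\ne l),\tag{3.1}$$
$$\sum_{l\in J}D\{(1-4\varepsilon)\lambda^\circ_{kl},(1+\varepsilon)\lambda^\circ_{0l}\}>r'\qquad(k\in J).\tag{3.2}$$
Set
$$\delta=\tfrac12\varepsilon\min\lambda^\circ_{kl},\qquad \bar p=2\max a^\circ_{kl}\,d/n,\qquad \Delta=15n\bar p+6d.$$
A binomial or Poisson variable with mean at most $n\bar p$ exceeds $\Delta/2$ with probability at most $n^{-3}$.

Split the nodes into $L=\lceil4/\varepsilon\rceil$ fixed folds of nearly equal size. For each fold, the columns are selected from its complement $V$.

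Let $\deg(i,U)$ be the number of neighbors of $i$ in $U$. A *family* $W=(W_k)_{k\in J}$ consists of possibly overlapping subsets of $V$. We identify it with the set of pairs $(i,k)$ such that $i\in W_k$. A pair $(i,k)$ is *$t$-supported* by $W$ if
$$\deg(i,W_l)\ge(1-t\varepsilon)\lambda^\circ_{kl}d\qquad\text{for all }l\in J.$$
A family is *self-supporting* if it 2-supports each of its pairs. Unions preserve this property, so $W$ has a largest self-supporting subfamily, $\mathrm{core}(W)$. It is found by deleting unsupported pairs one at a time.

**Algorithm 1:** (Selection of columns) Discard the nodes of $V$ whose degree in $A$ exceeds $\Delta$. Let $W_k$ consist of the remaining nodes with $e_i=k$. Repeat the following $\lceil d\rceil+2$ times, and call the result $T$.

- *Grow.* Let $W'$ consist of all pairs $(i,k)$ that are 3-supported by $W$, with $i\in V$ not discarded.
- *Filter.* Let $A'$ be the submatrix of $A$ on $\bigcup_kW'_k$. Minimize $\sum_iz_i$, to within 1, over $z\ge0$ and symmetric $Q$ with entries in $[0,\bar p]$, subject to
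$$A'\preceq Q+d^{3/4}I+d\,\mathrm{diag}(z).$$
Remove the nodes with $z_i>\delta/4$ from $W'$ to obtain $W''$.
- *Peel.* Replace $W$ by $\mathrm{core}(W'')$.

Using a semidefinite program to find nodes with undue influence follows Liu and Moitra (2022), although the program here is different.

Classifying the rows would bias the regression. We instead estimate a polynomial of the Poisson mean without bias, a device from functional estimation (Jiao et al., 2015; Wu and Yang, 2016). Let $u_{kl}=(1-1/L)\lambda^\circ_{kl}$. Let $q_l$ be the polynomial of least degree with $q_l(u_{kl})=1(u_{kl}=u_{0l})$ for $k=0,\dots,K$. For a small constant $\alpha>0$ and $j=\lceil\alpha d\rceil$, put
$$\psi(z)=\sum_{i>j}\binom{2j+1}{i}z^i(1-z)^{2j+1-i}.$$
Write $\psi\{q_l(u)\}=\sum_ip_{li}u^i$ and define
$$g_l(b)=\sum_ip_{li}\,\frac{b(b-1)\cdots(b-i+1)}{d^i}.$$

**Algorithm 2:** (Estimation of the coefficients)

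- For a node $i$, take the family $T$ computed outside its fold. For $l\in J$ let $b_{il}=\deg(i,T_l\setminus\bigcup_{k<l}T_k)$, and let $b_{i0}$ count all other neighbors of $i$.
- Set $\hat y_i=1-\prod_{l\in J}g_l(b_{il})$ if $\max_{l\in J}b_{il}\le\Delta$, and $\hat y_i=0$ otherwise.
- Let $\hat\beta^{(0)}$ maximize $\sum_i\{\hat y_ix_i\beta-\log(1+e^{x_i\beta})\}$. Define $\hat\beta^{(1)}$ in the same way from the screened responses $\hat y_i1(b_{i0}\le\Delta)$.
- Return $\hat\beta=\hat\beta^{(1)}$ if it exists and $\|\hat\beta^{(1)}-\hat\beta^{(0)}\|\le n^{-r}$. Otherwise return $\hat\beta=\hat\beta^{(0)}$.

Screening protects against background hubs, but a background that sees $H$ can exploit it. The last step keeps the guarantees of both versions. Both algorithms run in polynomial time.

## 4 Asymptotic Properties

Let $\tilde\beta$ be the logistic regression estimate computed from the true $y_i$.

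**Theorem 4.1 (Main result).** *Let $\theta^\circ$ satisfy (2.1). Let $J$ be separating, let $0<r<\min\{\kappa(J),1\}$, and let $\alpha$ be sufficiently small. There is a neighborhood $\Theta$ of $\theta^\circ$ for which the following hold.*

*(a) For every sequence of parameters in $\Theta$, backgrounds and initial labels,*
$$\hat\beta-\tilde\beta=o_p(n^{-1/2})+O_p(n^{-r}).$$

*(b) If the backgrounds are oblivious, then $\hat\beta-\tilde\beta=o_p(n^{-1/2})$.*

*(c) Suppose also that*
$$a^\circ_{kl}\ge a^\circ_{0l}\qquad(k,l\ge1).\tag{4.1}$$
*Let $s>\kappa$ and $\|\beta_n-\beta^\circ\|\le n^{-s}$. There are backgrounds and initial labels under $\theta^\circ$ and under $(\beta_n,\pi^\circ,a^\circ)$ for which the total variation distance between the two laws of $(X,A,e)$ tends to zero.*

**Corollary 4.1.** *Assume (2.1) and (4.1), and suppose that a separating set attains $\kappa$. The last condition is automatic if (4.1) is strict. Then the local minimax rate for $\beta$ over all backgrounds is $n^{-\min(\kappa,1/2)+o(1)}$. If $\kappa>1/2$, then with that set and $r>1/2$,*
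$$\sqrt n(\hat\beta-\beta)\to N\big(0,[E\{\sigma'(x_i\beta)x_i^Tx_i\}]^{-1}\big)$$
*in distribution under every sequence of backgrounds. If $\kappa<1/2$, no coordinate of $\beta$ has a locally uniformly root-$n$ consistent estimator.*

The corollary follows from (a), (c) and the classical theory of logistic regression. That theory gives the limit law of $\tilde\beta$, and the lower bound $n^{-1/2}$ even when the labels are known.

Sample splitting alone does not prove (a), because the background inside $V$ may depend on the held-out edges. The proof rests on the fact that Algorithm 1 nearly recovers a family that does not depend on those edges. For a given fold, write $S_k=\{i\in V:c_i=k\}$ and $S=\bigcup_{k\ge1}S_k$.

**Lemma 4.1.** *If $\Theta$ is small enough, there is a family $T^*$ such that, with high probability, $|T_k^*\triangle S_k|=o(n)$ and $|T_k\triangle T_k^*|\le Cm$ for $k\in J$. It can be chosen in either of two ways.*

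*(i) For any background, $m=n^{1-r'}$, each $T^*_k$ lies in $S$, and $T^*$ depends only on $c$ and the edges inside $S$.*

*(ii) For an oblivious background, $m=1$, and $T^*$ depends only on $c$ and the edges other than those between the fold and $S$.*

**Lemma 4.2.** *Fix $\eta>0$ and let $\alpha$ be sufficiently small. For large $n$, $|g_l(b)|\le n^\eta$ for all integers $0\le b\le\Delta$. Moreover, there is $h>0$ such that, for each fixed integer $v\ge0$, uniformly over $|u-u_{kl}|\le h$ and for $N\sim\mathrm{Poisson}(ud)$,*
$$E\,g_l(N+v)=1(u_{kl}=u_{0l})+O(1/n),\qquad \mathrm{var}\,g_l(N+v)=O(1/d).$$

The last result concerns the initial labels. It is a list guarantee in the sense of Charikar, Steinhardt and Valiant (2017).

**Proposition 4.1.** *Assume (2.1) and let $0<\rho_*<\min_{k\ge1}\rho_k$. A randomized polynomial-time algorithm, given $A$ and $\rho_*$, returns at most $1/\rho_*$ disjoint sets. For any background, with high probability each community differs from one of these sets in $o(n)$ nodes.*

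Hence, without $e$, one obtains a bounded list of estimates, one of which satisfies (a) and (b). All proofs are given in the appendix.

## 5 Examples

For $K=1$ we have $\kappa=D(\lambda_{11},\lambda_{01})$. Suppose background pairs are linked independently with probability $P_{01}$. Classifying one node from $(X,A)$ and all other labels then has Bayes error $n^{-\chi+o(1)}$, where
$$\chi=\max_{0\le t\le1}\{t\lambda_{11}+(1-t)\lambda_{01}-\lambda_{11}^t\lambda_{01}^{1-t}\}$$
is the divergence of Abbe and Sandon (2015). For $\lambda_{11}=1$ and $\lambda_{01}=1/4$, we get $\chi\approx0.127$ and $\kappa\approx0.636$. Every classifier based on $(X,A)$ makes more than $n^{0.87}$ errors on average. Yet $\hat\beta$ is as efficient as if all labels were known, whatever the background.

For $K=2$,
$$\kappa=\max\{w_{11},\ w_{22},\ \min(w_{11}+w_{12},\ w_{21}+w_{22})\}.$$
If $w_{21}+w_{22}\le w_{11}$, then $\kappa=w_{11}$. The links from the first community to the second then contribute nothing, because members of the second community are too easy to imitate.

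## 6 Discussion

An unspecified background has two natural meanings, and they lead to different answers for inference. Under the weaker one, the usual logistic standard errors are valid for $\hat\beta$ at every signal level considered here. Under the stronger one, in the setting of Corollary 4.1, they are valid when $\kappa>1/2$. When $\kappa<1/2$, no interval of length $O(n^{-1/2})$ has asymptotic uniform coverage above one half.

Some cases remain open. The lower bound needs (4.1), which fails in the simulation design of Zhao, Pan and Du (2018), where only (a) and (b) apply. The bounds do not match if $\kappa(J)<\min(\kappa,1/2)$ for every separating $J$. Root-$n$ consistency at $\kappa=1/2$ is undecided. The results are asymptotic, and we have not examined finite-sample performance.

## Appendix

Throughout, $C$ and $\gamma$ are positive constants that may change from line to line, and $n$ is large.

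We use Theorem 5.2 of Lei and Rinaldo (2015). It states that an adjacency matrix with independent edges of probability at most $p$, where $np\ge\gamma\log n$, is within $C\sqrt{np}$ of its mean in operator norm with high probability. Together with the choice of $\Delta$, it gives, with high probability,
$$\|H-E(H\mid c)\|\le C\sqrt d,\qquad \max_i\sum_jH_{ij}\le\Delta.\tag{A.0}$$

### A Proof of Lemma 4.1

Condition on $(X,c)$, and in case (ii) also on the background. If $\Theta$ is small, then with high probability the mean of $\deg(i,S_l)$ lies within $(1\pm\varepsilon/2)\lambda^\circ_{c_il}d$ for all $i$ and all $l\ge1$.

**Exceptional nodes.** Call $i\in S$ *atypical* if $\deg(i,S_l)$ lies outside $(1\pm\varepsilon)\lambda^\circ_{c_il}d$ for some $l\in J$. Call $i\in S_0$ a *mimic* if some pair $(i,k)$ is 4-supported by $(S_l)_{l\in J}$. By Chernoff's bound each event has probability at most $n^{-\gamma}$. By (3.2), a node of $S_0$ is a mimic with probability $o(n^{-r'})$.

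In case (i), let $Z$ be the set of atypical nodes. In case (ii), add to $Z$ the mimics of degree at most $\Delta$. In both cases, with high probability, $|Z|=o(n)$ and at most $m$ undiscarded mimics lie outside $Z$.

Call a node *light* if it has at most $(K+1)\Delta$ unspecified edges. We claim that for some constant $M$, with high probability:

> (A.1) Every light node has fewer than $M$ neighbors in $Z$, and every component of the graph induced on $Z$ has at most $M$ nodes.

A failure produces a tree on $M+1$ light nodes, $M$ of which lie in $Z$. In case (i), all edges of this tree are specified. The expected number of trees on $M+1$ light nodes, counting only specified edges in case (i), is $O(nd^M)$. Given such a tree, the counts from its nodes to the parts of the $S_l$ outside the tree are independent. They differ from the full counts by at most $M$. So $M$ given nodes of the tree all lie in $Z$ with probability at most $n^{-\gamma M}$, where $\gamma$ does not depend on $M$. Taking $M>2/\gamma$ proves (A.1).

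The rest of the proof is deterministic on these events and (A.0). In particular, no node of $S\cup Z$ is discarded.

**Errors of a family.** Suppose that $|U|=o(n)$ and every node of $Y\subseteq S$ has at least $\delta d$ neighbors in $U$. Then $\delta d|Y|\le\bar p|Y||U|+C(d|Y||U|)^{1/2}$, so
$$|Y|\le C|U|/d.\tag{A.2}$$
Define
$$F(W)=\bigcup_{k\in J}(S_k\setminus W_k)\setminus Z,\qquad G(W)=\bigcup_{k\in J}(W_k\setminus S_k)\setminus Z.$$
For an undiscarded node $i$, (A.1) gives
$$-M-\deg\{i,F(W)\}\le\deg(i,W_l)-\deg(i,S_l)\le M+\deg\{i,G(W)\}.$$
With (3.1), this has two consequences for undiscarded $i\notin Z$, $k\in J$ and $t\in\{2,3\}$.

> (A.3) If $i\in S_k$ and $(i,k)$ is not $t$-supported by $W$, then $\deg\{i,F(W)\}\ge\delta d$.
>
> (A.4) If $i\notin S_k$ is not a mimic and $(i,k)$ is $t$-supported by $W$, then $\deg\{i,G(W)\}\ge\delta d$.

**One round.** Let the input $W$ have $|F(W)|+|G(W)|=o(n)$, and let $W^+$ be the output. By (A.2) and (A.3), $|F(W')|\le C|F(W)|/d$. Nodes of $G(W)$ have degree at most $\Delta$, so (A.4) gives $|G(W')|\le m+C|G(W)|$.

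To bound the value of the filter program, let $B=G(W')\cap S_0$. The edges of $A'$ are of three kinds.

- The specified edges form a matrix within $C\sqrt d$ in norm of an admissible $Q$.
- The unspecified edges meeting $Z$ form a matrix of norm at most $2(M\Delta)^{1/2}$. Indeed, it is entrywise at most $N+N^T$, where $N_{ij}=A'_{ij}1(j\in Z)$ has row sums at most $M$ and column sums at most $\Delta$.
- The remaining edges lie inside $B$, and their matrix is $\preceq\Delta\,\mathrm{diag}(1_B)$.

Thus $z=(\Delta/d)1_B$ is feasible, and the filter removes at most $C\{m+|G(W)|\}$ nodes. By the constraint, every set $Y$ of $o(n)$ surviving nodes satisfies
$$1_Y^TA1_Y\le\bar p|Y|^2+(d^{3/4}+\delta d/4)|Y|\le\delta d|Y|/2.$$
Take $Y=G(W^+)\subseteq G(W')$. Since $W^+$ is self-supporting, (A.4) gives $1_Y^TA1_Y\ge\delta d(|Y|-m)$. Hence $|G(W^+)|\le2m$.

During peeling, (A.3) shows that a node joins $F$ only if it has at least $\delta d$ neighbors in the current $F$. If $|F|$ reached $2|F(W'')|+1$, more than half of its nodes would have that many neighbors in it, contradicting (A.2). Therefore
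$$|G(W^+)|\le2m,\qquad |F(W^+)|\le C|F(W)|/d+C\{m+|G(W)|\}.$$
The initial family has $o(n)$ errors, so these bounds can be iterated. They show that the input $W$ of the last round has $|F(W)|+|G(W)|\le Cm$.

**The limiting family.** Let $T^*=\mathrm{core}\{(S_k\cup Z)_{k\in J}\}$. It depends only on the stated variables. The family $S^-=(S_k\setminus Z)_{k\in J}$ is self-supporting by (A.3), so $S_k\setminus Z\subseteq T_k^*\subseteq S_k\cup Z$.

Let $\mathcal B$ be the union of $F(W)$, $F(T)$, $G(T)$ and the nodes removed by the last filter. Then $|\mathcal B|\le Cm$, and $T$ and $T^*$ agree outside $Z\cup\mathcal B$.

Let $\Gamma$ be a component of $Z$ with no node in or adjacent to $\mathcal B$. Its neighbors in $V\setminus\Gamma$ have the same memberships in $T$, $T^*$ and $S^-$. So $S^-\cup T|_\Gamma$ is self-supporting, which gives $T|_\Gamma\subseteq T^*$.

Conversely, a pair of $T^*|_\Gamma$ loses at most $M$ supporting neighbors when $T^*$ is replaced by $W$. It is therefore 3-supported by $W$, and it survives the filter. Thus $T\cup T^*|_\Gamma$ is a self-supporting subfamily of $W''$, which gives $T^*|_\Gamma\subseteq T$.

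By (A.1), the other components of $Z$ contain at most $M^2|\mathcal B|$ nodes. ∎

### B Proof of Lemma 4.2

Drop the index $l$. Write $p=\psi\circ q$ and $\chi_k=1(u_k=u_0)$. The norm $\sum_i|p_i|(\Delta/d)^i$ is submultiplicative on polynomials. Hence $|g(b)|\le C^j\le n^\eta$ for $0\le b\le\Delta$, if $\alpha$ is small.

For complex $|z|\le1$ we have $|\psi(z)|\le(8|z|)^j$, and $1-\psi(z)=\psi(1-z)$. So there is $t_0>0$, depending only on $q$ and the $u_k$, such that
$$|p(u)-\chi_k|\le(t/t_0)^j\qquad\text{for complex }|u-u_k|\le t\le t_0.$$
Poisson factorial moments give $Eg(N)=p(u)$. Also $\partial_uEf(N)=d\,E\{f(N+1)-f(N)\}$ for any polynomial $f$. Therefore
$$Eg(N+v)=p_v(u),\qquad p_v=(1+\partial_u/d)^vp.$$
For fixed $t\le t_0/2$, Cauchy's estimates give $|p_v(u)-\chi_k|\le2(2t/t_0)^j$ on $|u-u_k|\le t$. Choosing $h\le t_0/4$ with $(2h/t_0)^\alpha\le e^{-1}$ proves the claim about the mean.

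Cauchy's estimates also give $|p_v^{(i)}(u)|\le2\,i!\,(4/t_0)^i$ for $|u-u_k|\le h$. The Poisson–Charlier expansion yields
$$\mathrm{var}\,g(N+v)=\sum_{i\ge1}\frac{(u/d)^i}{i!}\{p_v^{(i)}(u)\}^2\le4\sum_{i=1}^{K(2j+1)}i!\Big(\frac{16u}{t_0^2d}\Big)^i.$$
If $\alpha$ is small, each term is at most half the preceding one, so the sum is $O(1/d)$. ∎

### C Proof of Theorem 4.1(a) and (b)

Take $K\eta<\min(r'-r,1/8)$ in Lemma 4.2. Shrink $\Theta$ so that $|\lambda_{kl}-\lambda^\circ_{kl}|\le h/2$ on it. Fix a fold, and let stars denote quantities computed with $T^*$ in place of $T$.

With high probability the two families differ at $O(m)$ nodes, each of degree at most $\Delta$. Responses are bounded by $2n^{K\eta}$. So replacing $T$ by $T^*$ changes $\sum_ix_i\hat y_i$, with or without screening, by $O(m\Delta n^{K\eta})$. This is $o(n^{1-r})$ in case (i) and $o(n^{1/2})$ in case (ii).

**Any background.** Use case (i), and condition on $X$, $c$ and the edges inside $S$. For $i$ in the fold and $l\in J$, the counts $b^*_{il}$ are independent sums of independent Bernoulli variables. With high probability their means, divided by $d$, are within $h$ of $u_{c_il}$.

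By Le Cam's inequality, each count is within $n\bar p^2$ in total variation of a Poisson variable with the same mean. Replacing the counts by Poisson variables therefore changes the first two moments of $\hat y_i^*$ by $O(d^2n^{-3/4})$.

For Poisson counts, Lemma 4.2 shows that $1-\prod_lg_l(b^*_{il})$ has variance $O(1/d)$ and mean
$$1-\prod_{l\in J}1(u_{c_il}=u_{0l})+O(1/n)=y_i+O(1/n),$$
because $J$ is separating. Truncation at $\Delta$ has probability $O(n^{-3})$. It changes the mean by $O(n^{-3/2})$, by the Cauchy–Schwarz inequality, and increases the mean squared error by at most $O(n^{-3})$.

Thus the variables $\hat y_i^*-y_i$ in the fold are conditionally independent, with means $o(n^{-1/2})$ and variances $O(1/d)$. It follows that $\sum_ix_i(\hat y_i^*-y_i)=o_p(n^{1/2})$. Summing over the folds,
$$\xi:=\sum_{i=1}^nx_i(\hat y_i-y_i)=o_p(n^{1/2})+o_p(n^{1-r}).$$

The concave objectives defining $\hat\beta^{(0)}$ and $\tilde\beta$ differ by the linear term $\xi\beta$. With high probability their common Hessian is $\preceq-\gamma nI$ on a fixed ball around the true $\beta$. Hence $\hat\beta^{(0)}$ exists and
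$$\|\hat\beta^{(0)}-\tilde\beta\|\le C\|\xi\|/n=o_p(n^{-1/2})+o_p(n^{-r}).\tag{C.1}$$
Since $\|\hat\beta-\hat\beta^{(0)}\|\le n^{-r}$, part (a) follows.

**Oblivious background.** Use case (ii). Condition on $X$, $c$ and all edges except those between the fold and $S\cap\bigcup_kT^*_k$. The excepted edges keep their independent Bernoulli laws.

The conditioning determines the set $\mathcal I$ of fold nodes that have $b^*_{i0}\le\Delta$ and fewer than $M$ neighbors in $Z\cap S_0$. On (A.0) and (A.1), a fold node outside $\mathcal I$ has $b^*_{i0}>\Delta$ or is not light. In either case it is a background node with some count above $\Delta$, so its screened response equals $y_i=0$.

For $i\in\mathcal I$, each $b^*_{il}$ is a sum of independent Bernoulli variables as before, plus a fixed integer $v<M$. Lemma 4.2 allows this shift, so the preceding argument gives $\hat\beta^{(1)}-\tilde\beta=o_p(n^{-1/2})$.

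If $r\le1/2$, then (C.1) shows that $\hat\beta=\hat\beta^{(1)}$ with high probability. If $r>1/2$, both candidates are within $o_p(n^{-1/2})$ of $\tilde\beta$. ∎

### D Proof of Theorem 4.1(c)

Drop the superscript $\circ$ and write $s=\kappa+4\eta$. We couple the two models, confine their differences to a small set $R$, and then exchange the roles of $R$ with those of suitable background nodes.

Every nonempty $J$ contains some $k$ with $\sum_{l\in J}w_{kl}\le\kappa$. Removing such indices one at a time, as in Matula and Beck (1983), we can number the communities so that $\sum_{l\ge k}w_{kl}\le\kappa$ for all $k$.

Let $\nu$ be the joint probability function of independent Poisson variables with means $\lambda_{01}d,\dots,\lambda_{0K}d$. Define caps
$$\bar t_{kl}=\begin{cases}\lceil\lambda_{0l}d\rceil,&l<k,\\ \lceil(1+\varepsilon')\lambda_{kl}d\rceil,&l\ge k.\end{cases}$$
By (4.1) and Stirling's formula, $\nu(\bar t_k)\ge n^{-\kappa-\eta}$ if $\varepsilon'>0$ is small. For independent $Y_l\sim\mathrm{Poisson}(\lambda_{kl}d)$,
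$$\mathrm{pr}\{\min(Y,\bar t_k)=t\}\le\nu(t)/\nu(\bar t_k)\le n^{\kappa+\eta}\nu(t).\tag{D.1}$$
To see this, work in one coordinate. At the cap, bound the probability by one. Below the cap, the likelihood ratio against $\mathrm{Poisson}(\lambda_{0l}d)$ is at most its value at the cap, by (4.1).

We also use the following elementary fact. A binomial law with success probability $O(d/n)$ and mean $\lambda d\{1+O(n^{-\gamma})\}$ has point probabilities $1+o(1)$ times those of $\mathrm{Poisson}(\lambda d)$, uniformly on $[0,\Delta]$.

**Step 1: an initial coupling.** Choose $0<s_0<s_1<1$ with $s_0<\sigma(x_i\beta)<s_1$ almost surely. Draw $\zeta_i\in\{0,1\}$ with $E(s_{\zeta_i}\mid x_i)=\sigma(x_i\beta)$. Draw $c_i$ with relevance probability $s_{\zeta_i}$ and community probabilities $\pi$. Then $(X,c)$ has the law for $\beta$, and $x_i$ is independent of $c_i$ given $\zeta_i$.

Independently put each node in a set $R_0$ with probability $Cn^{-s}$. The label probabilities under $\beta$ and $\beta_n$ are bounded below and differ by $O(n^{-s})$. So, if $C$ is large, we can keep $c_i'=c_i$ outside $R_0$ and redraw $c_i'$ on $R_0$, using $x_i$, so that $(X,c')$ has the law for $\beta_n$.

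Give each pair an independent uniform mark $U_{ij}$ on $[0,1]$. With $P_{00}=0$, set
$$H_{ij}=1(U_{ij}\le P_{c_ic_j}),\qquad H'_{ij}=1(U_{ij}\le P_{c'_ic'_j}).$$

**Step 2: confining the differences.** We grow a set $R$. At each stage write $\Omega_l=\{i\notin R:c_i=l\}$ and $\Omega=\bigcup_{l\ge1}\Omega_l$.

Initially, $R$ consists of $R_0$ and a queue. The queue contains all $j\notin R_0$ such that $c_j\ge1$ and $P_{0c_j}<U_{ij}\le\bar p$ for some $i\in R_0$.

Process queued nodes one at a time until the queue is empty. When processing a node $i$ with label $k$, consider each $l\ge1$. If $i$ has more than $\bar t_{kl}$ $H$-neighbors in $\Omega_l$, move a uniformly chosen subset of them into $R$ and the queue, leaving exactly $\bar t_{kl}$.

At the end,
$$H=H'\quad\text{on all pairs meeting }\Omega.\tag{D.2}$$
Indeed, labels differ only on $R_0$. No mark between $R_0$ and $\Omega_l$ lies in $(P_{0l},\bar p]$, and every $P_{kl}$ lies in $[P_{0l},\bar p]$.

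For the estimates in this step and the next, condition on $(\zeta,c)$, with all class sizes within $n^{2/3}$ of their means. The initial $R$ has expected size $O(dn^{1-s})$. A node being processed has unexamined marks to the current $\Omega$. If its label is $k$, it adds on average at most $Cd$ nodes of each label $l<k$, and at most $n^{-\gamma}$ of each label $l\ge k$.

Give label $k$ the weight $d^{2k}$. Each processed node then adds at most half its own weight on average, so $E|R|\le Cd^{2K+1}n^{1-s}$. Hence, with high probability,
$$|R|\le N:=n^{1-s+\eta}.$$

**Step 3: finding partners.** For $i\notin\Omega$, let the *profile* $t_i$ be the vector of its $H$-degrees into the final sets $\Omega_l$. For $i\in R$, let $t_i^0$ be the corresponding vector just after $i$ is processed, or just after initialization if $i\in R_0$.

Fix $t\in\{0,\dots,\lfloor\Delta\rfloor\}^K$. While $|R|\le N$, the proof of (D.1) and the binomial approximation show that a processed node has $t_i^0=t$ with conditional probability at most $2n^{\kappa+\eta}\nu(t)$. The same bound holds for $i\in R_0$: given the initial $R$, its edges to $\Omega_l$ are independent with probability $P_{0l}/(1-\bar p+P_{0l})$.

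Later steps do not examine the neighbors that $i$ keeps. Given all moves and the vectors $t_i^0$, these neighbors form uniform subsets of the sets $\Omega_l$ current at that time. When $|R|\le N$ and $\max_lt^0_{il}\le\Delta$, the probability that at least $M$ of them are later moved is at most $(C\Delta N/n)^M$. This is at most $n^{-2}$ for a large constant $M$.

So there is an event $\mathcal E$ of probability tending to one on which $|R|\le N$, all $H$-degrees are at most $\Delta$, and each $t_i^0-t_i$ is nonnegative with sum less than $M$. Raising a coordinate by one multiplies $\nu$ by at most $Cd$. Hence $X_t=\#\{i\in R:t_i=t\}$ satisfies
$$E(X_t1_{\mathcal E})\le Cd^MNn^{\kappa+\eta}\nu(t)\le n^{1-\eta}\nu(t).\tag{D.3}$$

Call $j$ *free* if $c_j=0$, $j\notin R_0$, and $U_{ij}>\bar p$ for every $i\in R$. Step 2 examines no mark at a background node outside $R_0$. Given its outcome, with $|R|\le N$, the number of free nodes with profile $t$ and a given value of $\zeta$ is therefore binomial with mean at least $\gamma n\nu(t)$.

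There are two cases, each with an exceptional event of probability $O(n^{-\eta/2})$ within $\mathcal E$.

- If $n\nu(t)\le n^{\eta/2}$, then $X_t=0$ by (D.3).
- Otherwise, Markov's inequality gives $X_t\le\gamma n\nu(t)/2$. Chebyshev's inequality gives at least that many free nodes with profile $t$, for each value of $\zeta$.

There are $O(d^K)$ profiles. So, with high probability, $|R|\le N$ and there is an injection from $R$ to the free nodes that preserves $(\zeta_i,t_i)$. Call this *success*. On success, choose such an injection by a fixed rule, and let $\phi$ be the involution exchanging each node of $R$ with its image. Otherwise let $\phi$ be the identity.

**Step 4: an exchange that preserves the law.** Let $\mathcal N_i$ be the $H$-neighborhood of $i\notin\Omega$ in $\Omega$. Let $\mathcal G$ record $\zeta$, $c$, $R_0$, the initial queue, all moves, all profiles, and the marks of pairs with both ends in $\Omega$ or both ends outside it. Then $\phi$ is $\mathcal G$-measurable.

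Given $\mathcal G$, the sets $\mathcal N_i$ are independent and uniform subject to their profiles. To verify this, consider the joint likelihood of the recorded data and given neighborhoods. The marks between $i$ and $\Omega_l$ contribute
$$P_{c_il}^{t_{il}}(1-P_{c_il})^{|\Omega_l|-t_{il}}\quad(i\notin R_0),\qquad P_{0l}^{t_{il}}(1-\bar p)^{|\Omega_l|-t_{il}}\quad(i\in R_0).$$
Each move contributes a factor determined by the number of neighbors then available, which is $t_{il}$ plus a recorded number. No factor depends on $\mathcal N_i$ except through $t_i$.

Steps 2 and 3 use neither $X$ nor $c'$. So, given $\mathcal G$ and the neighborhoods, the $x_i$ are independent, with laws depending only on $\zeta_i$. It follows that exchanging $(x_i,\mathcal N_i)$ with $(x_{\phi(i)},\mathcal N_{\phi(i)})$, for all $i\in R$, preserves the law of $(X,c,H)$.

Rename the nodes of the exchanged configuration by $\phi$. The result is $(X,c'',H'')$, where
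$$c''_i=c_{\phi(i)},\qquad H''_{ij}=\begin{cases}H_{ij},&\text{if }\{i,j\}\text{ meets }\Omega,\\ H_{\phi(i)\phi(j)},&\text{otherwise.}\end{cases}$$
The renaming depends on the data. To remove this dependence, apply one independent uniform permutation to both $(X,c',H')$ and $(X,c'',H'')$. By exchangeability, they then have exactly the laws for $\beta_n$ and $\beta$. We suppress this permutation.

**Step 5: a common network.** On success, the community nodes of $c'$ lie in $\Omega\cup R$, and those of $c''$ lie in $\Omega\cup\phi(R)$. A pair specified under both labelings therefore meets $\Omega$, or has the form $\{i,\phi(j)\}$ with $i,j\in R$.

In the first case, $H'$ and $H''$ agree by (D.2). In the second, $H'_{i\phi(j)}=0$ and $H''_{i\phi(j)}=H_{\phi(i)j}=0$, because $\phi(i)$ and $\phi(j)$ are free.

Each of $H'$ and $H''$ vanishes on its own unspecified pairs. Thus $A=\max(H',H'')$ is obtained from either one by adding background edges only. The labels $e=c'$ differ from $c''$ at no more than $2N=o(n)$ nodes, so they are valid initial labels in both models.

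On failure, give each model an empty background and its true labels. This defines backgrounds and initial labels for the two models, and a coupling under which their observations coincide with high probability. ∎

### E Proof of Proposition 4.1

The first stage adapts the random spectral filter of Acharya et al. (2021). Start with all nodes. For the current set $W$, let the $s$ columns of $U$ be orthonormal eigenvectors for the eigenvalues of $A_W$ that exceed $d^{3/4}$ in modulus. Let $\Lambda$ be the diagonal matrix of these eigenvalues. While $s>d^{1/4}$, delete one node, choosing $i$ with probability $\|U_{i\cdot}\|^2/s$.

On (A.0), the community rows of $A_W$ equal $\bar H+\Xi$, where $\bar H_{ij}=P_{c_ic_j}$ and $\|\Xi\|\le C\sqrt d$. The community rows of $U$ are then $(\bar H+\Xi)U\Lambda^{-1}$. Their projection on the vectors constant on each community has squared Frobenius norm at most $K$. The remainder has squared norm at most $Csd^{-1/2}$. So each deletion hits a community with probability $O(d^{-1/4})$, and $o_p(n)$ community nodes are deleted.

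At termination, put $\hat A=A_WUU^T$ and $\varrho=d^{3/4}n^{-1/2}$. The rows of $\hat A$ in community $k$ equal a common vector $\mu_k$ plus rows of $\Xi UU^T$. Since $\|\Xi UU^T\|_F^2\le Cd^{5/4}$, all but $o(n)$ of them lie within $\varrho$ of $\mu_k$.

Let $v$ indicate the surviving nodes of community $k$. By (A.0) and $\|\hat A-A_W\|\le d^{3/4}$, we have $(\hat Av)_i=\{\lambda_{c_ik}+o(1)\}d$ for all but $o(n)$ nodes of $W$. Rows within $7\varrho$ of $\mu_k$ have $(\hat Av)_i=\mu_kv+o(d)$. By (2.1), the balls of radii $\varrho$ and $7\varrho$ around $\mu_k$ therefore both differ from community $k$ in $o(n)$ nodes.

Now, while some remaining row has at least $\rho_*n$ remaining rows within $2\varrho$, output and remove all remaining rows within $4\varrho$ of it. This produces at most $1/\rho_*$ sets.

Some output meets the $\varrho$-ball around $\mu_k$, since otherwise the procedure could continue. The first such output has its center within $5\varrho$ of $\mu_k$. The $2\varrho$-ball around that center lies in the $7\varrho$-ball around $\mu_k$ and contains at least $\rho_*n$ rows, so it also meets the $\varrho$-ball. The center is thus within $3\varrho$ of $\mu_k$. Hence the output contains the $\varrho$-ball and lies in the $7\varrho$-ball. ∎
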